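# An elementary proof of the uniqueness theorem for linear complementarity problems over the Jordan spin algebra

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C33, 15B48

**Keywords:** Jordan spin algebra, P-property, GUS-property, cross-positive matrix

**Abstract.** Let $\mathcal K$ be the second-order cone in $\mathbb R^n$. Balaji proved that the linear complementarity problem on $\mathcal K$ with matrix $M$ is uniquely solvable for every $q$ if and only if $M$ (equivalently, $M^T$) has the P-property and the quadratic forms of both $M$ and $M^{-1}$ are nonnegative on $\partial\mathcal K$. That proof rests on a spectral characterization and a transposition theorem of Yang and Yuan. We give a short, self-contained proof that uses neither. It also shows that, for an invertible matrix satisfying the two boundary inequalities, the P-property can be replaced by the condition that $\operatorname{diag}(1,-1,\dots,-1)M$ has no eigenvector in $\partial\mathcal K$.

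## 1. Introduction

Fix $n\ge2$ and split each $x\in\mathbb R^n$ into its first coordinate $x_0$ and the remaining part $\bar x$. The *Jordan spin algebra* is $\mathbb R^n$ with the product

$$x\circ y:=\begin{bmatrix}x^Ty\\ x_0\bar y+y_0\bar x\end{bmatrix},$$

and its squares form the second-order cone $\mathcal K:=\{x: x_0\ge\|\bar x\|\}$. For a real $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the problem $\mathrm{SOLCP}(M,q)$ asks for $x$ with

$$x\in\mathcal K,\qquad y:=Mx+q\in\mathcal K,\qquad x^Ty=0.$$

We then call $(x,y)$ a *solution pair*.

**Definition 1.** $M$ has the *GUS-property* (is globally uniquely solvable) if $\mathrm{SOLCP}(M,q)$ has exactly one solution for each $q\in\mathbb R^n$.

On the nonnegative orthant, global unique solvability characterizes the P-matrices [2]. Gowda, Sznajder and Tao [3] carried the P-property over to Euclidean Jordan algebras, where it is necessary for GUS but no longer sufficient. For the spin algebra, Balaji [1, Theorem 3] showed that the missing condition is

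$$M\text{ is invertible, and }\ x^TMx\ge0,\quad x^TM^{-1}x\ge0\quad\text{for all }x\in\partial\mathcal K. \tag{N}$$

The proof in [1], the only one we know of, is a reduction to the work of Yang and Yuan [6]. With $J:=\operatorname{diag}(1,-1,\dots,-1)$, it shows that $MJ$ has exactly one positive eigenvalue and locates the right and left eigenvectors. The passage between these spectral data and the complementarity problem is then quoted from [6, Theorem 2], and invariance under transposition from [6, Corollary 2].

This paper establishes the following.

- Balaji's theorem in full: $M$ has the GUS-property if and only if it has the P-property and satisfies (N), and $M$ may be replaced by $M^T$ on either side.
- A further equivalent condition: $M$ satisfies (N) and $JM$ has no eigenvector in $\partial\mathcal K$. Hence the assumptions on positive eigenvalues and on rank in [1, Theorem 2] are redundant.

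The proof applies one boundary condition (Definition 3) to $M$ and to $M^{-1}$. After two short lemmas, uniqueness follows from a single identity, and existence from the fact that a curve leaving $\mathcal K$ crosses $\partial\mathcal K$. We do not count eigenvalues or locate left eigenvectors, and we use no degree theory or fixed point theorem. No result on complementarity problems is assumed.

Several ingredients come from earlier work. The pencil $M-sJ$ and its null vector inside $\mathcal K$ are central to [6], and searching for a solution along the parameter $s$ underlies [6, 7]. Moving a point to $\partial\mathcal K$ along that null vector occurs in [1, Lemma 1(iii)]. Parts (i)–(iii) of Lemma 2 are Perron–Frobenius facts of the kind developed for cross-positive matrices by Schneider and Vidyasagar [4], and our proof of (i) adapts the extremal method of Wielandt [5]. The argument that GUS implies P is the standard one from [3], repeated for completeness.

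### 1.1. Notations

(i) $\operatorname{int}(\mathcal K)$ and $\partial\mathcal K$ are the interior and the boundary of $\mathcal K$, and $e:=(1,0,\dots,0)^T$.

(ii) For $s\in\mathbb R$, put $N_s:=sJ-M$. As $J^2=I$, the equations $N_sx=0$, $Mx=sJx$ and $JMx=sx$ are equivalent.

(iii) For $\lambda\in\mathbb R$, put $\lambda^\pm:=\max(\pm\lambda,0)$.

### 1.2. Properties of the spin algebra and its cone

**(PR1)** $\mathcal K$ is a closed convex cone with $\mathcal K\cap-\mathcal K=\{0\}$, $\mathcal K+\operatorname{int}(\mathcal K)\subseteq\operatorname{int}(\mathcal K)$ and $J\mathcal K=\mathcal K$. A vector $x\in\mathcal K$ lies in $\partial\mathcal K$ exactly when $x^TJx=0$.

**(PR2)** If $x,y\in\mathcal K$, then $x^Ty\ge0$. If moreover $x^Ty=0$ and $x\ne0$, then $y=sJx$ for some $s\ge0$. This is the Cauchy–Schwarz inequality with its equality case.

**(PR3)** Since $\mathcal K$ contains no line, every line that meets $\mathcal K$ meets $\partial\mathcal K$. If $u\in\operatorname{int}(\mathcal K)$ and $z\in\mathbb R^n$, then $z+tu\in\partial\mathcal K$ for exactly one $t$, and $t\ge0$ unless $z\in\operatorname{int}(\mathcal K)$. Indeed, $z+tu\in\mathcal K$ for large $t$, and $z+tu\in\mathcal K$ implies $z+t'u\in\operatorname{int}(\mathcal K)$ for all $t'>t$.

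**(PR4)** A *Jordan frame* is a pair $c_1=\frac12[1,\bar w]^T$, $c_2=Jc_1$ with $\|\bar w\|=1$. It satisfies $c_i\circ c_i=c_i$ and $c_1\circ c_2=0$, and $\lambda_1c_1+\lambda_2c_2\in\mathcal K$ exactly when $\lambda_1,\lambda_2\ge0$. Two vectors *operator commute* if they lie in the span of one frame. In particular $x$ and $Jx$ operator commute, and $x\circ Jx=(x^TJx)e$.

**Definition 2** ([3]). $M$ has the *P-property* if $z=0$ is the only vector such that $z$ and $Mz$ operator commute and $z\circ Mz\in-\mathcal K$.

A matrix with the P-property is invertible, because any $z$ with $Mz=0$ meets both requirements.

## 2. Results

We begin with the boundary condition on which the proof is based.

**Definition 3.** $M$ has the *B-property* if

$$x\in\partial\mathcal K,\quad s\in\mathbb R,\quad sJx-Mx\in\mathcal K\quad\Longrightarrow\quad x=0.$$

**Lemma 1.** *Let $M$ be an $n\times n$ matrix.*

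*(i) $M$ has the B-property if and only if*

- *(a) $x^TMx\ge0$ for all $x\in\partial\mathcal K$, and*
- *(b) $JM$ has no eigenvector in $\partial\mathcal K$.*

*(ii) If $M$ has the B-property, so does $M^T$.*

**Proof.** (i) Assume the B-property. Condition (b) is the special case $N_sx=0$. Suppose that $x\in\partial\mathcal K$ and $x^TMx<0$, and put $y:=N_sx$. Then

$$y_0=sx_0-(Mx)_0\qquad\text{and}\qquad y^TJy=-2s\,x^TMx+(Mx)^TJMx$$

are both positive for large $s$. So $y\in\mathcal K$ although $x\neq0$, a contradiction. This gives (a).

Conversely, assume (a) and (b), and suppose that $0\ne x\in\partial\mathcal K$ and $y:=N_sx\in\mathcal K$. Then $0\le x^Ty=-x^TMx\le0$. By (PR2), $y$ is a multiple of $Jx$. Hence so is $Mx$, contrary to (b).

(ii) Condition (a) is the same for $M$ and $M^T$. Suppose that $M^Tx$ is a multiple of $Jx$, where $0\ne x\in\partial\mathcal K$. Then $x^TMx=0$, so by (a), $x$ minimizes $z^TMz$ over $\partial\mathcal K$. Near $x$, this set is the smooth hypersurface $z^TJz=0$, with normal $Jx$ at $x$. By the Lagrange multiplier rule, $(M+M^T)x$ is a multiple of $Jx$. Hence so is $Mx$, contrary to (b). □

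**Lemma 2.** *Let $M$ have the B-property.*

*(i) There exist $\tau\in\mathbb R$ and $u\in\operatorname{int}(\mathcal K)$ with $Mu=\tau Ju$.*

*For every such pair $(\tau,u)$, the following hold.*

*(ii) If $N_\tau z\in\mathcal K$, then $z\in\mathbb Ru$, and so $N_\tau z=0$.*

*(iii) If $s>\tau$ and $N_sz\in\mathcal K$, then $z\in\operatorname{int}(\mathcal K)$ or $z=0$. Consequently $N_s$ is invertible and $N_s^{-1}\mathcal K\subseteq\mathcal K$ for $s>\tau$.*

*(iv) If $M$ is invertible and $M^{-1}$ also has the B-property, then $\tau>0$.*

**Proof.** (i) Consider the pairs $(s,x)$ with $x\in\mathcal K$, $x_0=1$ and $N_sx\in\mathcal K$. They form a closed set, which contains $(s,e)$ for large $s$. On this set $x$ is bounded and $s\ge(Mx)_0$, so $s$ attains its minimum at some pair $(\tau,u)$. By the B-property, $u\in\operatorname{int}(\mathcal K)$.

Suppose that $N_\tau$ is invertible. For small $\varepsilon>0$, both $x:=u+\varepsilon N_\tau^{-1}e$ and $N_\tau x=N_\tau u+\varepsilon e$ lie in $\operatorname{int}(\mathcal K)$. Then $N_s(x/x_0)\in\mathcal K$ for some $s<\tau$, contradicting minimality.

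Thus $N_\tau z=0$ for some $z\ne0$. By (PR3), the line $u+\mathbb Rz$ contains a point $x\in\partial\mathcal K$. As $N_\tau x=N_\tau u\in\mathcal K$, the B-property gives $x=0$. Therefore $N_\tau u=0$.

(ii) and (iii). Let $s\ge\tau$ and $N_sz\in\mathcal K$. By (PR3), choose $t$ with $x:=z+tu\in\partial\mathcal K$. Then

$$N_sx=N_sz+t(s-\tau)Ju.$$

If $s=\tau$, the B-property gives $x=0$, which proves (ii). If $s>\tau$ and $z\notin\operatorname{int}(\mathcal K)$, then $t\ge0$, so both terms on the right lie in $\mathcal K$. Again $x=0$. Both terms must then vanish, so $t=0$ and $z=0$. Finally, $N_sz=0$ now forces $\pm z\in\mathcal K$, so $N_s$ is invertible.

(iv) Since $M$ is invertible, $\tau\ne0$. If $\tau<0$, then (iii) with $s=0$ gives $-M^{-1}x\in\mathcal K$ for all $x\in\partial\mathcal K$. This violates the B-property of $M^{-1}$. □

### 2.1. Characterizations of the GUS-property

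The equivalence of (T1)–(T5) below is Theorem 3 of [1].

**Theorem 1.** *For a real $n\times n$ matrix $M$, the following conditions are equivalent.*

- **(T0)** *(N) holds and $JM$ has no eigenvector in $\partial\mathcal K$.*
- **(T1)** *$M$ has the GUS-property.*
- **(T2)** *(N) holds and $M$ has the P-property.*
- **(T3)** *(N) holds and $M^T$ has the P-property.*
- **(T4)** *$M^T$ has the GUS-property.*
- **(T5)** *(N) holds and both $M$ and $M^T$ have the P-property.*

**Proof.** For invertible $M$ we have the symmetry

$$(x,y)\text{ is a solution pair for }(M,q)\iff(y,x)\text{ is a solution pair for }(M^{-1},-M^{-1}q).\tag{1}$$

**(T1) ⟹ (T2).** Let $z=\sum\lambda_ic_i$ and $Mz=\sum\mu_ic_i$ in a common frame, with $z\circ Mz\in-\mathcal K$, that is, $\lambda_i\mu_i\le0$. Put $z^\pm:=\sum\lambda_i^\pm c_i$ and $w^\pm:=\sum\mu_i^\pm c_i$. Then $(z^+,w^+)$ and $(z^-,w^-)$ are solution pairs for $q:=w^+-Mz^+=w^--Mz^-$. Hence $z=z^+-z^-=0$. So $M$ has the P-property and is invertible.

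Next let $x\in\partial\mathcal K$ and $N_sx\in\mathcal K$. Increasing $s$ preserves this, so assume $s\ge0$. Both $x$ and $0$ solve $\mathrm{SOLCP}(M,N_sx)$, whence $x=0$. Thus GUS implies the B-property. By (1), $M^{-1}$ also has the GUS-property, so Lemma 1(i), applied to $M$ and $M^{-1}$, gives (N).

**(T2) ⟹ (T0).** If $x\in\partial\mathcal K$ and $Mx=sJx$, then by (PR4), $x$ and $Mx$ operator commute and $x\circ Mx=0$. Hence $x=0$.

**(T0) ⟹ (T1).** For invertible $M$ we have $JM^{-1}=J(JM)^{-1}J$, so $J$ maps the eigenvectors of $JM$ onto those of $JM^{-1}$. Lemma 1(i) therefore shows that

$$\text{(T0)}\iff M\text{ is invertible and both }M\text{ and }M^{-1}\text{ have the B-property}.\tag{2}$$

Take $\tau>0$ and $u$ from Lemma 2. Dividing $M$ by $\tau$ affects neither (T0) nor (T1), so assume $Mu=Ju$. Then $M^{-1}(Ju)=J(Ju)$. Thus $M^{-1}$ and $Ju$ satisfy the same hypotheses as $M$ and $u$, and we may pass between the two problems in (1).

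*Uniqueness.* By (PR2), each solution pair has a *slope* $s\in[0,\infty]$, meaning that $y=sJx$, where $s=\infty$ stands for $x=0$. Exchanging $x$ and $y$ turns a slope $s$ into $1/s$.

Suppose that $(x,y)$ and $(x',y')$ are distinct solution pairs for the same $q$, with slopes $s\le s'$. Using (1) and relabelling if necessary, we may assume $s'\ge1$. Since $x\ne x'$, the slope $s$ is finite. Put $r:=\max(s,1)$. Then

$$N_r(x-x')=(rJx-y)+(y'-rJx'),$$

and both brackets lie in $\mathcal K$, because $s\le r\le s'$.

If $r>1$, Lemma 2(iii) gives $x-x'\in\operatorname{int}(\mathcal K)$, so $x\in\operatorname{int}(\mathcal K)$. But $y=rJx$ is orthogonal to $x$, so $x\in\partial\mathcal K$, a contradiction.

If $r=1$, Lemma 2(ii) shows that $x-x'\in\mathbb Ru$ and that both brackets vanish. Then $y=Jx$ and $y'=Jx'$, so $x$ and $x'$ are distinct points of $\partial\mathcal K$ on a line parallel to $u$. This contradicts (PR3).

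*Existence.* By Lemma 2(ii), $N_1$ has null space $\mathbb Ru$, and its range is a hyperplane not containing $Ju$. Hence any $q$ can be written as

$$q=(J-M)z+\alpha Ju,$$

and by (PR3) we may take $z\in\partial\mathcal K$. If $\alpha=0$, then $(z,Jz)$ is a solution pair. Moreover,

$$-M^{-1}q=(J-M^{-1})(Jz)-\alpha J(Ju),$$

so the symmetry (1) reverses the sign of $\alpha$. We may therefore assume $\alpha>0$. We may also assume $q\notin\mathcal K$, since otherwise $0$ is a solution.

For $s>1$, consider the continuous curve

$$x(s):=N_s^{-1}q=z+N_s^{-1}J\bigl(\alpha u-(s-1)z\bigr).$$

For $s$ near $1$ we have $\alpha u-(s-1)z\in\mathcal K$, so $x(s)\in\mathcal K$ by Lemma 2(iii). For large $s$ we have $x(s)\notin\mathcal K$, because $s\,x(s)=(J-M/s)^{-1}q\to Jq\notin\mathcal K$. Hence $x:=x(s)\in\partial\mathcal K$ for some $s>1$. As $Mx+q=sJx$, this $x$ is a solution.

**The remaining conditions.** We have shown that (T0), (T1) and (T2) are equivalent for every matrix. By (2) and Lemma 1(ii), (T0) holds for $M$ if and only if it holds for $M^T$. Condition (N) is also the same for $M$ and $M^T$. So (T3) and (T4) are equivalent to (T0). Finally, (T5) is the conjunction of (T2) and (T3). □

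The abstract of [1], unlike Theorem 3 there, omits the inequality for $M^{-1}$. The following example, the inverse of a matrix from [1, Example 4], shows that this inequality is needed.

**Example 1.** Let $a:=(1,-1,0)^T$, $b:=(1,1,0)^T$ and $M:=I+3ab^T$. Since $a,b\in\mathcal K$, we have $x^TMx\ge0$ on $\mathcal K$.

To check the P-property, let $z$ and $Mz$ operator commute, with $z\circ Mz\in-\mathcal K$. Suppose that $b^Tz\ne0$. Then $a$ is a multiple of $Mz-z$, so the common frame is $\{a/2,b/2\}$. In this frame $z$ and $Mz$ have the same nonzero coefficient of $b/2$, which contradicts $z\circ Mz\in-\mathcal K$. Hence $b^Tz=0$, so $z\circ z\in-\mathcal K$ and $z=0$.

However, $M^{-1}=I-3ab^T$, and $x^TM^{-1}x=-1$ at $x=(1,0,1)^T\in\partial\mathcal K$. By Theorem 1, $M$ does not have the GUS-property.
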